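# A Kraft Inequality for Extreme Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing on the fly among $K$ sampling distributions for random search is an extreme bandit problem. Nishihara, Lopez-Paz, and Bottou showed that every policy can be forced to use $K$ times as many samples as the best distribution, a factor that round robin attains. We determine how far this factor can be lowered on easier instances. Call an arm a *contender* if it can produce costs arbitrarily close to the optimum. We prove that if a policy has extreme regret at most $\varphi(m)$ on instances with $m$ contenders, then $\sum_m 1/\varphi(m)\le 1$. This holds even when the arms have densities and one fixed arm is best at every large horizon. The bound is exact: provided the optimal cost is not an atom, every finite nondecreasing $\varphi$ that satisfies it is achieved. We prove an equally sharp integral inequality for arms that sample a common objective, where the optimizer may query any point. There the minimax regret is the Shtarkov sum of the sampling distributions.

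## 1 Introduction

Anyone who tunes a model by random search (Bergstra and Bengio, 2012) must first decide how to sample the hyperparameters. Each choice induces an unknown distribution of validation errors, and only the smallest error found matters. Given $K$ candidate distributions, one would like to do about as well as the best of them.

Nishihara, Lopez-Paz, and Bottou (2016) measure the shortfall by the *extreme regret*, the factor by which a policy's budget must exceed that of the best single distribution in order to match it. They prove that every policy has asymptotic extreme regret at least $K$ on some instance. Round robin never does worse, so their constant cannot be raised. Three questions remain.

First, many instances look easier than the worst case. If only $m$ distributions can approach the optimal cost, then round robin over those $m$ has regret at most $m$. How close can a policy come without being told $m$? Theorem 2 shows that a nondecreasing guarantee $\varphi(m)$ is achievable exactly when

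$$\sum_{m=1}^K \frac1{\varphi(m)}\le 1 ,$$

which is Kraft's inequality for the lengths $\log_2\varphi(m)$. Constant $\varphi$ recovers the factor $K$.

Second, the hard instances of Nishihara et al. have a best arm that changes infinitely often as the horizon grows, whereas positive results typically assume a dominant arm. Does that assumption remove the obstacle? It does not: our lower bound uses only instances with a dominant arm.

Third, in hyperparameter optimization the arms sample one objective through known distributions that may overlap, and the optimizer sees where it samples. What replaces $K$ in that problem? Theorem 3 gives the answer for arbitrary black-box optimizers. The number of arms becomes the Shtarkov sum $S$ of the distributions, the number of contenders becomes the mass of the set where near-optimal points accumulate, and the constraint becomes $\int_0^S ds/\varphi(s)\le 1$.

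Both lower bounds follow one plan. Each guarantee forces the policy to reserve a share of its budget for some arm or region, throughout a neighborhood of instances. These neighborhoods can be nested, so a single instance carries all the reservations at once.

## 2 The Extreme Bandit Setting

There are $K$ unknown distributions $\mu_1,\dots,\mu_K$ on $[0,1]$, called arms, with distribution functions $F_1,\dots,F_K$. In round $t$, a policy $\pi$ selects an arm and observes an independent cost $x_t$ drawn from it. The policy may use the past and may randomize, but it is not given a horizon. Let $N_k(t)$ count its pulls of arm $k$ in the first $t$ rounds. Write

$$V^\pi(t)=\mathbb E\Big[\min_{s\le t}x_s\Big],\qquad V^*(T)=\min_k\int_0^1(1-F_k(x))^T\,dx .$$

Thus $V^*(T)$ is the expected best cost of the *single-armed oracle*, which plays the best arm for horizon $T$.

**Definition 1** (Nishihara et al., 2016). The *extreme regret* at horizon $T$ is

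$$R_T=\frac1T\min\{t\ge1: V^\pi(t)\le V^*(T)\},$$

with $\min\emptyset=\infty$. We write $R=\limsup_T R_T$.

Since $V^\pi$ is nonincreasing, $V^\pi(t)>V^*(T)$ implies $R_T>t/T$. One can also compare with the *optimal oracle*, which knows the arms and the horizon and switches arms adaptively. We prove lower bounds against the single-armed oracle and upper bounds against the optimal oracle, so our theorems hold for both.

**Definition 2.** Let $x_*$ be the smallest point in the union of the supports of the arms.

- An arm is a *contender* if its support contains $x_*$.
- A contender $k$ is *dominant* if $F_l(x)/F_k(x)\to0$ as $x\downarrow x_*$ for every $l\ne k$.
- The instance is *regular* if no arm has an atom at $x_*$.

Instances with continuous distribution functions are regular, and so are the hard instances of Nishihara et al. Without regularity, having few contenders does not help.

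**Example 1.** Let arm $k$ be uniform on $\{0,1\}$, and let all other arms equal $1$. Let $n_k(t)$ be the expected number of pulls of arm $k$ in $t$ rounds when the policy is fed only ones. Jensen's inequality gives $V^\pi(t)\ge2^{-n_k(t)}$, while $V^*(T)=2^{-T}$. Some $k$ has $n_k(KT-1)<T$ for infinitely many $T$. For this $k$ we get $R\ge K$ with a single contender.

Regularity makes exponentially unlikely mistakes harmless. Throughout, put $F=\max_kF_k$.

**Lemma 1.** *On a regular instance, for all $x_0\in(x_*,1]$ and $\kappa>0$,*

$$e^{\kappa T}\int_{x_*}^{x_0}F(1-F)^T\,dx\to\infty .$$

*Proof.* The function $F$ is positive to the right of $x_*$ and tends to $0$ there. Choose $x_*<x'<x''\le x_0$ with $1-F(x'')>e^{-\kappa}$. The integral is at least $(x''-x')F(x')(1-F(x''))^T$. ∎

In particular, a dominant arm $k$ of a regular instance is the single-armed oracle's choice at every large horizon. To see this, fix $l\neq k$ and take $x_0$ such that $F=F_k\ge2F_l$ on $(x_*,x_0]$. The expected minimum of $T$ draws from arm $l$ exceeds that from arm $k$ by at least

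$$\frac12\int_{x_*}^{x_0}F(1-F)^{T-1}dx-(1-F(x_0))^T,$$

which is eventually positive.

## 3 The Shared Objective Model

Let $P_1,\dots,P_K$ be known distributions on $\Omega=[0,1]^d$ with densities $p_1,\dots,p_K$. Let $f:\Omega\to[0,1]$ be an unknown Borel objective. Arm $k$ is the law of $f$ under $P_k$, and we call $f$ regular if these arms form a regular instance.

An *optimizer* chooses any point $\omega_t\in\Omega$, as a measurable function of the past and of its own randomness, and observes $x_t=f(\omega_t)$. It need not sample from the $P_k$. This covers Bayesian optimization, evolution strategies, and every other horizon-free black-box method. The oracles still sample from the arms, and $R_T$ is defined as before.

**Definition 3.** Let $\nu$ be the measure with density $\max_kp_k$. Its total mass $S=\nu(\Omega)$ is the *Shtarkov sum* of the family (Shtarkov, 1987).

We have $1\le S\le K$, with $S=K$ for disjoint supports. Note that $x_*$ is the essential infimum of $f$ under $\nu$.

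**Example 2.** Suppose that a hyperparameter ranges over four decades and may be sampled uniformly or log-uniformly. Then $S\approx1.65$. Making this choice separately for $d$ hyperparameters gives $K=2^d$ and $S\approx1.65^d$.

The next definition replaces the set of contenders.

**Definition 4.** The *contending set* $Z(f)$ consists of the points $\omega$ such that $\nu(G\cap\{f<x\})>0$ for every open neighborhood $G$ of $\omega$ and every $x>x_*$. We write $\sigma(f)=\nu(Z(f))$.

**Example 3.** If $f$ is lower semicontinuous, then $f\le x_*$ on $Z(f)$. So $\sigma(f)=0$ for every regular lower semicontinuous objective. At the other extreme, if near-optimal values occur with positive mass in every ball, then $\sigma(f)=S$.

## 4 Main Results

We use the conventions $1/\infty=0$ and $1/0=\infty$.

**Theorem 2.** *Consider the extreme bandit setting, and let $\varphi:\{1,\dots,K\}\to(0,\infty]$.*

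*(a) Suppose that, for each $m$, a policy has $R\le\varphi(m)$ on every instance with absolutely continuous arms, exactly $m$ contenders, and a dominant arm. Then*

$$\sum_{m=1}^K\frac1{\varphi(m)}\le1. \tag{1}$$

*(b) If $\varphi$ is finite, nondecreasing, and satisfies (1), then there is a policy that, for each $m$, has $R\le\varphi(m)$ on every regular instance with $m$ contenders.*

Here are three consequences for regular instances.

- The guarantee $R\le Cm$ is achievable if and only if $C\ge1+\frac12+\dots+\frac1K$. The guarantee $R\le m(m+1)$ is achievable for every $K$.
- For finite $c\le w$, a policy can have $R\le c$ with one contender and $R\le w$ in general if and only if $1/c+(K-1)/w\le1$. Thus every minimax optimal policy has worst-case regret $K$ even on instances with one contender.
- A policy with $R\le1$ on all instances with one contender has unbounded regret over instances with two.

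**Theorem 3.** *Consider the shared objective model, and let $\varphi:[0,S]\to[0,\infty]$ be nondecreasing.*

*(a) If an optimizer has $R\le\varphi(\sigma(f))$ for every regular upper semicontinuous $f$, then*

$$\int_0^S\frac{ds}{\varphi(s)}\le1. \tag{2}$$

*(b) If $\varphi$ is finite, continuous, and satisfies (2), then some optimizer has $R\le\varphi(\sigma(f))$ for every regular Borel $f$.*

Again there are three consequences.

- The minimax value of $R$ over regular objectives is exactly $S$.
- No constant $C$ makes $R\le C\sigma\log(eS/\sigma)$ achievable, but $R\le\frac12\sigma\log^2(e^2S/\sigma)$ is achievable.
- For $0<\varepsilon<1$, take $1/\varphi(s)=(1-\varepsilon)/S+\varepsilon/(2\sqrt{Ss})$. This gives one optimizer with $R\le S/(1-\varepsilon)$ on all regular objectives and $R_T\to0$ on all regular lower semicontinuous ones.

The last guarantee cannot be made quantitative.

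**Proposition 4.** *For every optimizer and every sequence $\varepsilon_T\to0$, there is a regular continuous objective with $R_T>\varepsilon_T$ for infinitely many $T$.*

Section 4.1 proves the upper bounds. The lower bounds rest on Lemmas 6 and 8 and are completed in Section 4.4. Proposition 4 is proved in Appendix B.

### 4.1 Upper Bounds for Rank-Based Policies

Both upper bounds reduce to a statement about a single round.

**Lemma 5.** *Consider a regular instance in either model, and let $c>0$ and $x_0>x_*$. Let $B_t$ be events determined by the first $t-1$ rounds, with $\mathbb P(B_t^c)$ exponentially small in $t$. Suppose that, almost surely on $B_t$,*

$$\mathbb P(x_t\le x\mid\text{past})\ge F(x)/c\qquad\text{for all }x\le x_0 .$$

*Then $R\le c$, even against the optimal oracle.*

*Proof.* Put $J(T)=\int_{x_*}^1(1-F)^Tdx$. A draw from any arm exceeds $x$ with probability at least $1-F(x)$. So every oracle has expected best cost at least $x_*+J(T)$.

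Fix $\varepsilon\in(0,1)$ and decrease $x_0$ until $0<F(x_0)\le\varepsilon$. Let $Y_t=\min_{s\le t}x_s$. For $x\le x_0$,

$$\mathbb P(Y_s>x)\le e^{-F(x)/c}\,\mathbb P(Y_{s-1}>x)+\mathbb P(B_s^c).$$

Iterating over $\varepsilon t<s\le t$ gives

$$\mathbb P(Y_t>x)\le e^{-(1-\varepsilon)tF(x)/c}+\sum_{s>\varepsilon t}\mathbb P(B_s^c).$$

Take $t=\lceil c(T+1)/(1-\varepsilon)^2\rceil$. Since $e^{-u}\le(1-u)^{1-\varepsilon}$ for $0\le u\le\varepsilon$, the first term is at most $(1-F(x))^{T+1}$. For $x>x_0$ we use the bound at $x_0$, which is exponentially small in $T$. Integrating over $x$ gives, for some $\kappa>0$,

$$V^\pi(t)\le x_*+J(T+1)+O(e^{-\kappa T}).$$

By Lemma 1, the difference $J(T)-J(T+1)=\int_{x_*}^1F(1-F)^Tdx$ eventually exceeds the error term. Hence $R\le c/(1-\varepsilon)^2$, and we let $\varepsilon\to0$. ∎

*Proof of Theorem 2(b).* Before each round, let $y_k$ be the best cost seen from arm $k$, with $y_k=1$ for an unplayed arm. Give arm $k$ the rank $r(k)=|\{l:y_l\le y_k\}|$, and play it with probability proportional to $1/\varphi(r(k))$.

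The $j$th arm in sorted order has rank at least $j$, so the normalizing constant is at most $1$ by (1). Arm $k$ is therefore played with probability at least $1/\varphi(r(k))\ge1/\varphi(K)$.

Choose $x_0\in(x_*,1)$ below the supports of all non-contenders. Let $B_t$ be the event that every contender has produced a cost at most $x_0$ before round $t$. Contender $k$ fails to do so with probability at most $(1-F_k(x_0)/\varphi(K))^{t-1}$.

On $B_t$, every contender has rank at most $m$ and is played with probability at least $1/\varphi(m)$. For $x\le x_0$, the maximum defining $F(x)$ is attained by a contender. Lemma 5 applies with $c=\varphi(m)$. ∎

*Proof of Theorem 3(b).* Let $h_1\equiv0$, and define

$$h_t(\omega)=\min_{s<t}\{x_s+\|\omega-\omega_s\|\}\quad(t\ge2),\qquad r_t(\omega)=\nu\{h_t\le h_t(\omega)\}.$$

The optimizer draws $\omega_t$ with $\nu$-density proportional to $1/\varphi(r_t)$. We have $\nu\{r_t\le s\}\le s$ for all $s$, and $1/\varphi$ is nonincreasing. So the normalizing constant is at most the integral in (2), and the density is at least $1/\varphi(r_t)\ge1/\varphi(S)$.

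Define

$$h(\omega)=\operatorname*{ess\,inf}_{\omega'\sim\nu}\{f(\omega')+\|\omega-\omega'\|\}.$$

This function is $1$-Lipschitz, it is at least $x_*$, and $\{h=x_*\}=Z(f)$. For $\nu$-almost every $\omega'$, the inequality $h(\omega)\le f(\omega')+\|\omega-\omega'\|$ holds on a countable dense set of $\omega$, and hence for all $\omega$. It follows that $h\le f$ almost everywhere. It also follows that, almost surely, $h_t\ge h$ for all $t\ge2$.

Fix $\varepsilon>0$ and put $s'=\min\{S,\sigma(f)+\varepsilon\}$. Choose $\delta>0$ with $\nu\{h\le x_*+4\delta\}\le s'$, and take a finite $\delta$-net of $\Omega$. For each net point $v$, the set

$$\{\omega:f(\omega)+\|v-\omega\|<h(v)+\delta\}$$

has positive mass. Let $B_t$ be the event that each of these sets has been queried before round $t$. The lower bound on the density makes $\mathbb P(B_t^c)$ exponentially small.

On $B_t$ we have $h_t\le h+\delta$ on the net, so $h_t\le h+3\delta$ everywhere. Almost every $\omega$ with $f(\omega)\le x_*+\delta$ then has $h_t(\omega)\le x_*+4\delta$, and hence

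$$r_t(\omega)\le\nu\{h\le x_*+4\delta\}\le s'.$$

For $x\le x_*+\delta$, the next cost is therefore at most $x$ with probability at least $\nu\{f\le x\}/\varphi(s')\ge F(x)/\varphi(s')$. Lemma 5 gives $R\le\varphi(s')$. Now let $\varepsilon\to0$. ∎

### 4.2 Lower Bound on the Share of an Arm

Fix a policy as in Theorem 2(a). A *state* is a tuple $a=(a_1,\dots,a_K)$ of finite absolutely continuous measures on $[0,1]$ that vanish near $0$ and have total masses $|a_k|\ge1$. It represents the instance with arms $a_k/|a_k|$. The *share* of arm $k$ in this state is

$$q_k(a)=\liminf_{t\to\infty}\frac{\mathbb E_aN_k(t)}t .$$

The shares sum to at most $1$.

Let $U_m(a,\varepsilon)$ be the set of states obtained from $a$ by adding nonnegative measures, of total mass less than $\varepsilon$, to the first $m$ arms. If $a'\in U_m(a,\varepsilon)$, then $U_m(a',\varepsilon')\subseteq U_m(a,\varepsilon)$ for all small $\varepsilon'$.

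**Lemma 6.** *Let $0<\theta<1/\varphi(m)$. Every set $U_m(a,\varepsilon)$ with $\varepsilon>0$ contains a set $U_m(a',\varepsilon')$ with $\varepsilon'>0$ on which $q_m\ge\theta$.*

*Proof.* Suppose not. Then for every $a'\in U_m(a,\varepsilon)$ and every $\delta>0$, some $b\in U_m(a',\delta)$ has $q_m(b)<\theta$. We will repeatedly move to such a state and hide a very low cost in arm $m$, while adding enough further mass to keep that arm dominant.

*Parameters.* Fix $\theta'\in(\theta,1/\varphi(m))$ and put $W=|a_m|+\varepsilon$. Choose $0<\alpha_1<\min\{1,\varepsilon/4\}$ so that

$$\theta+W\alpha<\frac{\theta'}{1+2\alpha}\qquad\text{for all }\alpha\in(0,\alpha_1]. \tag{3}$$

Set $\alpha_{i+1}=\alpha_i^2/8$ and $\delta_i=\alpha_i^2/(2K(i+1))$. Start from $a^0=a$.

*Stage $i$.* Write $\alpha=\alpha_i$, and choose $b\in U_m(a^{i-1},\delta_i)$ with $q_m(b)<\theta$. Let $w=|b_m|$, and choose $y>0$ such that every $b_k$ vanishes on $[0,y)$. By (3), there is a time $t=t_i\ge i$ such that $\mathbb E_bN_m(t)\le\theta t$ and

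$$\exp\Big(-\frac\alpha w\cdot\frac{\theta't}{1+2\alpha}\Big)<z_i:=\frac y2\exp\Big(-\frac\alpha w(\theta+W\alpha)t\Big). \tag{4}$$

Let $u_i$ be the uniform distribution on $[z_i/2,z_i]$. Define

$$a^i_k=\begin{cases}b_k+\delta_iu_i,&k<m,\\[2pt] b_m+\alpha_iu_i+i\sum_{l<m}(a^i_l-a^{i-1}_l),&k=m,\\[2pt] b_k,&k>m.\end{cases}$$

*Mass added.* Apart from the term $\alpha_iu_i$, the passage from $a^{i-1}$ to $a^i$ adds mass at most $(i+1)K\delta_i=\alpha_i^2/2$. So stage $i$ adds at most $2\alpha_i$, and all stages together add at most $4\alpha_1<\varepsilon$. The construction therefore stays in $U_m(a,\varepsilon)$ and can continue, and $w\le W$ at every stage. The stages after stage $i$ add at most $4\alpha_{i+1}=\alpha_i^2/2$.

*The limit instance.* Let $\bar a$ be the increasing limit of the $a^i$. Its measures are absolutely continuous. Since $z_{i+1}\le z_i/4$, the first $m$ arms have $0$ in their supports. The other arms are unchanged, so there are exactly $m$ contenders.

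At stage $j$, the measure added to arm $m$ is at least $j$ times the measure added to any other arm. If $x$ lies below all the supports in $a^{i-1}$, only stages $j\ge i$ put mass in $[0,x]$. Hence $\bar a_k[0,x]\le\bar a_m[0,x]/i$ for $k\ne m$. Since $i$ is arbitrary, arm $m$ is dominant.

*Its regret.* Return to the notation of stage $i$. The mass bounds give

$$|\bar a_k|\le|b_k|+\alpha^2\quad(k\ne m),\qquad|\bar a_m|\le w+\alpha+\alpha^2 .$$

As a measure, the law of arm $k$ under $\bar a$ is at least $|b_k|/|\bar a_k|$ times its law under $b$. Under $b$, all costs are at least $y$. Multiplying over rounds and applying Jensen's inequality, we obtain on $\bar a$

$$\begin{aligned}V^\pi(t)&\ge y\,\mathbb E_b\prod_k\Big(\frac{|b_k|}{|\bar a_k|}\Big)^{N_k(t)}\\&\ge y\,\mathbb E_b\exp\Big(-\frac\alpha wN_m(t)-\alpha^2t\Big)\\&\ge y\exp\Big(-\frac\alpha w(\theta+W\alpha)t\Big)=2z_i .\end{aligned}$$

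On the other hand, a draw from arm $m$ is at most $z_i$ with probability at least $\alpha/|\bar a_m|\ge\alpha/(w(1+2\alpha))$. For $T_i=\lceil\theta't_i\rceil$, inequality (4) gives

$$V^*(T_i)\le z_i+\exp\Big(-\frac{\alpha T_i}{w(1+2\alpha)}\Big)<2z_i .$$

Thus $R_{T_i}>t_i/T_i$ for every $i$. So $R\ge1/\theta'>\varphi(m)$ on $\bar a$, contradicting the assumption on the policy. ∎

The conclusion covers every state in the neighborhood, including states in which arm $m$ looks poor. This is what allows the neighborhoods for different $m$ to be nested.

### 4.3 Lower Bound on the Share of a Region

Fix an optimizer in the shared objective model. A *state* is now a continuous function $f:\Omega\to(0,1]$. A *cell* is a Borel set $A$ with $\nu(A)>0$ on which one fixed $p_k$ equals $\max_lp_l$. Every set of positive mass splits into at most $K$ cells and a null set.

Let $N_A(t)$ count the queries in $A$ during the first $t$ rounds, and define the share

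$$q_A(f)=\liminf_{t\to\infty}\frac{\mathbb E_fN_A(t)}{t}.$$

An optimizer can concentrate on sets of tiny volume, so we measure perturbations with arbitrary finite Borel measures $\rho$. For $G$ open in $\Omega$, let

$$U_G(f,\rho)=\big\{\text{states }g\le f:\ \{g\ne f\}\subseteq G,\ \rho\{g\ne f\}<1\big\}.$$

If $g\in U_G(f,\rho)$, then

$$U_G(g,\rho')\subseteq U_G(f,\rho)\qquad\text{whenever }\rho'\ge\frac{\rho}{1-\rho\{g\ne f\}}. \tag{5}$$

The next lemma hides low values in a neglected cell, in a way that survives later perturbations. It is proved in Appendix A.

**Lemma 7.** *Let $G$ be open, let $A\subseteq G$ be a cell, and let $0<\theta<\theta'$. Let $g$ be a state with $q_A(g)<\theta\nu(A)$. For every finite measure $\rho$ and every $n\ge1$, there are a state $g'\in U_G(g,\rho)$, a time $t\ge n$, and a finite measure $\rho'$ with the following properties.*

*(i) The minimum of $g'$ is at most $2^{-n}$ and is attained on a set of positive $\nu$-mass.*

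*(ii) Every Borel $f$ with $0\le f\le g'$ and $\rho'\{f\ne g'\}\le1$ has $\nu\{f=0\}\le1/n$, and has $R_T>t/T$ at $T=\lceil\theta't\rceil$.*

**Lemma 8.** *Let the optimizer be as in Theorem 3(a). Let $G$ be open, let $A\subseteq G$ be a cell, and let $0<\theta<1/\varphi(\nu(\overline G))$. Every set $U_G(f_0,\rho_0)$ contains a set $U_G(g,\rho)$ on which $q_A\ge\theta\nu(A)$.*

*Proof.* Suppose not, and fix $\theta'\in(\theta,1/\varphi(\nu(\overline G)))$. We build decreasing sets $U_n=U_G(f_n,\rho_n)$.

By supposition, $U_{n-1}$ contains a state $g$ with $q_A(g)<\theta\nu(A)$. By (5), it contains some $U_G(g,\rho)$. Lemma 7 supplies a state $f_n\in U_G(g,\rho)$, a time $t_n\ge n$, and a measure $\rho'$. Using (5) again, choose $\rho_n\ge\rho'$ such that $U_n\subseteq U_{n-1}$.

The continuous functions $f_n$ decrease to an upper semicontinuous limit $f$. For fixed $n$, the sets $\{f_j\ne f_n\}$ with $j\ge n$ increase to $\{f\ne f_n\}$. Each has $\rho_n$-mass less than $1$, so $\rho_n\{f\ne f_n\}\le1$.

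Property (ii) therefore applies to $f$ for every $n$. It gives $\nu\{f=0\}=0$ and $R\ge1/\theta'$. Property (i) gives $x_*=0$, so $f$ is regular.

Outside $G$ we have $f=f_0\ge\min f_0>0$, so $Z(f)\subseteq\overline G$. The assumed guarantee now gives $R\le\varphi(\nu(\overline G))<1/\theta'$, a contradiction. ∎

### 4.4 Proof of Theorems 2(a) and 3(a)

For Theorem 2(a), choose $0<\theta_m<1/\varphi(m)$ when $\varphi(m)$ is finite, and put $\theta_m=0$ otherwise. Start from any set $U_K(a,\varepsilon)$. Apply Lemma 6 for $m=K,K-1,\dots,1$, skipping indices with $\theta_m=0$. Between steps, use the inclusion

$$U_{m-1}(a',\varepsilon')\subseteq U_m(a',\varepsilon').$$

The resulting sets are nonempty and nested. A state in the last one has $q_m\ge\theta_m$ for every $m$, so $\sum_m\theta_m\le1$. Letting each $\theta_m$ increase to $1/\varphi(m)$ proves (1). ∎

For Theorem 3(a), fix $n$. By thresholding the first coordinate, choose open slabs $\emptyset=G_0\subset G_1\subset\dots\subset G_n$ with

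$$\nu(G_j)=\nu(\overline{G_j})=jS/n .$$

Split each $G_j\setminus G_{j-1}$ into finitely many cells and a null set. Choose $0<\theta_j<1/\varphi(jS/n)$, or put $\theta_j=0$ and skip the index $j$ if $\varphi(jS/n)=\infty$.

Starting from any set $U_{G_n}(f,\rho)$, process $j=n,n-1,\dots,1$. At step $j$, apply Lemma 8 with $G=G_j$ to each cell of $G_j\setminus G_{j-1}$ in turn. Shrinking $G$ shrinks $U_G(f,\rho)$, so the resulting sets are again nested.

A state in the last set gives the cells of $G_j\setminus G_{j-1}$ a total share of at least $\theta_jS/n$, for every $j$. The cells are disjoint, so $\sum_j\theta_jS/n\le1$. Taking the supremum over the $\theta_j$ and using monotonicity,

$$\int_{S/n}^S\frac{ds}{\varphi(s)}\le\sum_{j=1}^n\frac{S/n}{\varphi(jS/n)}\le1 .$$

Letting $n\to\infty$ proves (2). ∎

## 5 Related Work

The extreme bandit problem originates with Cicirello and Smith (2005). The closest work to ours is Nishihara et al. (2016). We take from it the definition of regret, the oracles, and the device of hiding rare low costs at widely separated scales. Its lower bound is the worst-case factor $K$. It does not address trade-offs between classes of instances or optimizers that choose their own query points.

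Positive results mostly concern the difference or ratio of expected maxima for unbounded rewards. Carpentier and Valko (2014) and Achab et al. (2017) treat second-order Pareto arms. Baudry et al. (2022) obtain vanishing additive regret under a growth condition and a tail dominance assumption, which our notion of dominance strengthens. Theorem 2(a) shows that, for bounded costs and regret measured in samples, dominance alone improves nothing. David and Shimkin (2015) give PAC bounds that depend on the endpoints of the arms, assuming a known lower bound on the tails.

For cumulative regret, Lattimore (2015) characterizes the frontier of guarantees against individual arms up to constants. Zhu and Nowak (2020) and Ji et al. (2026) prove obstructions to adapting to an unknown number of optimal arms. Sampling with probability inversely proportional to empirical rank is due to Abbasi-Yadkori et al. (2018), in best-arm identification. The policies of Section 4.1 apply this idea to records. Lemmas 6 and 8 are Baire category arguments in the spirit of the locking sequences of Blum and Blum (1975).

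In global optimization, Lipschitz envelopes of the data go back to Piyavskii (1972). Malherbe and Vayatis (2017) use them to stochastically dominate random search when a Lipschitz constant is known. Our envelope serves only to rank points, and the objective may be discontinuous. The case $K=1$ of Theorem 3(a) is a no free lunch statement related to that of Wolpert and Macready (1997). An unbounded asymptotic speedup over passive sampling has a counterpart in the activized learning of Hanneke (2012).

## 6 Discussion

The factor $K$ is one point on a frontier described by a Kraft inequality. A policy can improve its guarantee for few contenders only by weakening its guarantee for many, and a dominant arm does not change this trade-off. When the arms share an objective, the same law holds with mass in place of cardinality. Overlap among the sampling distributions lowers the minimax regret from $K$ to $S$, and lower semicontinuity lowers it to zero.

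All of these statements are asymptotic, and the upper bounds assume regularity. Proposition 4 shows that continuity alone yields no rate. It would be useful to know the corresponding frontier at a finite horizon, under a quantitative assumption on how quickly contenders reveal themselves.

## A Proof of Lemma 7

Let $y=\min g>0$, and fix $\theta<\theta_1<\theta_2<\theta'$. Choose $M$ so large that the numbers $\eta=e^{-\theta_1M}$ and $z=y\eta/4$ satisfy

$$e^{-\theta_2M}<z\le2^{-n}.$$

For a time $t$, put $\alpha=M/(t\nu(A))$. Infinitely many $t$ satisfy $\mathbb E_gN_A(t)\le\theta\nu(A)t$, and $(1-\alpha)^{\theta\nu(A)t}\to e^{-\theta M}>\eta$ as $t\to\infty$. So we can fix such a $t\ge n$ with

$$\alpha<1,\qquad(1-\alpha)^{\theta\nu(A)t}\ge\eta,\qquad\alpha\rho(A)<\eta/4 .$$

*A random hiding place.* Split $A$ into $L$ Borel pieces of equal $\nu$-mass. Keep each piece independently with probability $\alpha$, and let $D$ be the union of the kept pieces. For a Borel set $E$, let $Q(E)$ be the probability that the first $t$ queries of the run on $g$ avoid $E$.

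Those queries meet at most $N_A(t)$ pieces. Fubini's theorem and Jensen's inequality give

$$\mathbb E\,Q(D)\ge\mathbb E_g(1-\alpha)^{N_A(t)}\ge\eta .$$

Since $Q\le1$, we have $Q(D)>\eta/2$ with probability at least $\eta/2$. By Markov's inequality, $\rho(D)\ge1$ has probability less than $\eta/4$.

The variable $\nu(D)$ has mean $M/t$ and variance at most $\alpha\nu(A)^2/L$. For large $L$, Chebyshev's inequality shows that $\nu(D)\le\theta_2M/(\theta't)$ has probability less than $\eta/4$. Some outcome therefore satisfies

$$Q(D)>\eta/2,\qquad\rho(D)<1,\qquad\nu(D)>\frac{\theta_2M}{\theta't}.$$

*The new state.* By inner regularity, we may replace $D$ by a compact subset and keep all three inequalities. The open $\delta$-neighborhoods $D_\delta$ of this set decrease to $D$ as $\delta\downarrow0$. So some $\delta>0$ satisfies $D_\delta\subseteq G$, $Q(D_\delta)>\eta/2$, and $\rho(D_\delta)<1$. Define

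$$g'(\omega)=\min\{g(\omega),\ z+\operatorname{dist}(\omega,D)/\delta\}.$$

Then $g'=g$ outside $D_\delta$, so $g'\in U_G(g,\rho)$. The minimum of $g'$ is $z$, attained on $D$. This proves (i).

*Its regret.* With the same internal randomness, the runs on $g$ and $g'$ agree until a query enters $D_\delta$. Therefore

$$V^\pi_{g'}(t)\ge yQ(D_\delta)>2z.$$

Since $A$ is a cell, some $k$ has $P_k(D)=\nu(D)$. At $T=\lceil\theta't\rceil$ this gives

$$V^*_{g'}(T)\le z+e^{-T\nu(D)}\le z+e^{-\theta_2M}<2z .$$

Hence the gap $\gamma=V^\pi_{g'}(t)-V^*_{g'}(T)$ is positive.

*Stability.* Define finite measures

$$\lambda(E)=\sum_{s\le t}\mathbb P_{g'}(\omega_s\in E),\qquad \rho'=\frac{2\lambda}{\gamma}+n\nu .$$

Let $f$ be as in (ii), and put $E=\{f\ne g'\}$. Since $g'>0$, we have $\nu\{f=0\}\le\nu(E)\le1/n$. The runs on $f$ and $g'$ agree through round $t$ except with probability at most $\lambda(E)\le\gamma/2$. Costs lie in $[0,1]$ and $f\le g'$, so

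$$V^\pi_f(t)\ge V^\pi_{g'}(t)-\gamma/2>V^*_{g'}(T)\ge V^*_f(T).$$

Thus $R_T>t/T$ on $f$, which proves (ii). ∎

## B Proof of Proposition 4

Start from $f_0\equiv1$ and $\rho_0=0$. Suppose that the state $f_{i-1}$ attains its minimum $y\le2^{1-i}$ on a set of positive mass. Then the open set $G=\{f_{i-1}<2y\}$ contains a cell $A$.

Put $\theta=2/\nu(A)$ and $\theta'=2\theta$. Then $q_A(f_{i-1})\le1<\theta\nu(A)$. Also $\theta'\ge1$, since a cell has mass at most $1$. Choose $n\ge i$ such that $\varepsilon_T<1/(\theta'+1)$ for all $T\ge n$.

Lemma 7 supplies a state $f_i\in U_G(f_{i-1},\rho_{i-1})$, a time $t\ge n$, and a measure $\rho'$. The horizon $T_i=\lceil\theta't\rceil$ is at least $n$, so

$$\frac{t}{T_i}\ge\frac1{\theta'+1}>\varepsilon_{T_i}.$$

Using (5), choose $\rho_i\ge\rho'$ with $U_\Omega(f_i,\rho_i)\subseteq U_\Omega(f_{i-1},\rho_{i-1})$. Property (i) allows the construction to continue.

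The functions $f_i$ and $f_{i-1}$ differ only on $G$, so $\|f_i-f_{i-1}\|_\infty\le2^{2-i}$. Their limit $f$ is therefore continuous. As in the proof of Lemma 8, property (ii) applies to $f$ at every stage, and $f$ is regular. Thus $R_{T_i}>\varepsilon_{T_i}$ for every $i$. ∎
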